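# The Memory Needed for Soft Clustering in Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

In soft clustering, each point is shared among the centers according to a distribution. We study the soft k-means potential of Aggarwal and Krishnan, in which memberships are proportional to distance raised to the power $-2/m$, for a softness parameter $0<m<1$. Their streaming algorithms have a competitive ratio polynomial in $k$ and use memory polynomial in the length of the stream or window.

We give a randomized one-pass algorithm whose summary preserves the potential of every set of $k$ centers within a factor $1\pm\varepsilon$, on the whole stream and on every moving window. For $n$ integer points of diameter at most $\Delta$, it stores
$$k\cdot\min\{2^{O(1/m)}\varepsilon^{-2},\ k^{m}\varepsilon^{-O(1)}\}\cdot\operatorname{polylog}(n\Delta/\varepsilon)$$
points. This is near-linear in $k$ for every fixed $m$. We also prove that every one-pass algorithm that outputs $R$-competitive centers needs $\Omega(k\min\{k^m,2^{\Omega(1/m)}\}/R)$ bits. Thus, when $m$ may depend on $k$, the worst-case memory for a constant ratio is $k\,2^{\Theta(\sqrt{\log k})}$, up to factors polynomial in the bit length of a point and in $\log n$. Hard k-means needs only near-linear memory. Our results concern memory: the summary is updated in polynomial time, but near-optimal centers are extracted from it by exhaustive search.

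## 1 Introduction

A clustering describes a data set by a few representative centers. In *hard* clustering each point is served by its nearest center, and the k-means objective adds up the squared distances to these centers. In *soft* clustering a point $x$ belongs to the center $c_i$ with a degree $u_i(x)$, where $\sum_i u_i(x)=1$. Such memberships arise in fuzzy clustering and in the estimation of mixture models.

Aggarwal and Krishnan [1] considered the soft k-means potential
$$\Phi=\sum_{x}\sum_{i}u_i(x)\,\|x-c_i\|^2,\qquad u_i(x)=\frac{\|x-c_i\|^{-2/m}}{\sum_j\|x-c_j\|^{-2/m}},\qquad 0<m<1. \tag{1.1}$$
It tends to the k-means objective as $m\to0$. They studied it in two streaming models. In the *cash register* model one clusters all points seen so far. In the *moving window* model one clusters only the most recent points.

Their method is to solve the hard problem and use its centers for the soft one, which loses a power of $k$. This leaves a basic question open: how much memory does it take to solve the soft problem itself?

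The potential (1.1) differs from k-means in a way that matters here. Adding centers can increase it. A large number of distant centers can multiply the cost of a point by about $k^m$, so points that are negligible for k-means may dominate $\Phi$.

### 1.1 Our Contributions

Our main results determine the memory of soft k-means as a function of $k$ and $m$, up to logarithmic factors and the constant in one exponent.

**Upper bound.** For $n$ integer points of diameter at most $\Delta$, one pass suffices to maintain a weighted sample that preserves $\Phi$ within $1\pm\varepsilon$ for all centers and all windows (Theorem 6.1). For fixed $m$ it has $k\varepsilon^{-2}\operatorname{polylog}(n\Delta/\varepsilon)$ points, in any dimension. So the factor $k^m$ costs nothing in either the ratio or the exponent of the memory. The proof rests on a counting fact: points whose cost is strongly amplified cannot also have many centers close to them.

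**Lower bound.** Every one-pass $R$-competitive algorithm needs
$$\Omega\big(k+k\min\{k^m,2^{1/(40m)}\}/R\big)$$
bits, already in dimension $O(\log k)$ (Theorem 7.1). At $m=(40\log k)^{-1/2}$, soft clustering therefore needs a factor $2^{\Omega(\sqrt{\log k})}$ more memory than hard clustering. No value of $m$ is worse, apart from the constant in the exponent.

**Trade-off.** For $m\le(40\log k)^{-1/2}$ the bounds meet. The memory for any ratio $R\ge2$ is $k+k^{1+m}/R$, up to polylogarithmic factors, when the dimension is $O(\log k)$ and $n,\Delta$ are polynomial in $k$ (Corollary 2).

We do not address the polynomial-time approximability of (1.1). Any offline algorithm for weighted inputs can be run on our summary, and its ratio grows by a factor $1+O(\varepsilon)$.

## 2 Previous Work

Aggarwal and Krishnan [1] showed that k-means centers are $O(k^{m/(1-m)})$-competitive for (1.1). They combined this with k-means++ [4] and the streaming schemes of Guha *et al.* [13] and Ailon *et al.* [3]. The resulting ratio is $O(k^{m/(1-m)}\log k)$, with memory polynomial in the stream or window length. Their window guarantee is stated only at regularly spaced positions of the window. We know of no better published streaming bound for this potential.

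For hard k-means, small weighted summaries, called coresets, are well understood [9, 10, 12, 14]. Memory near-linear in $k$ suffices in the cash register model (see Cohen-Addad *et al.* [11]) and in the moving window model (Woodruff *et al.* [25]). In high dimension, k-means coresets need $\Omega(k\varepsilon^{-4})$ points when $\varepsilon=\Omega(k^{-1/4})$ [16, 15]. For fixed $m$, our bound has a smaller dependence on $\varepsilon$.

Coresets are also known for other soft objectives. Blömer *et al.* [7] treat Bezdek's fuzzy objective [6], which has $u_i^{1+m}$ in place of $u_i$ in the first sum of (1.1). Lucic *et al.* [20] treat Bregman soft clustering. Both size bounds are superlinear in $k$, and neither objective is (1.1).

Several ingredients of our proofs come from earlier work.

- Splitting the input into homogeneous groups is standard in coreset constructions [9, 10], and our greedy choice of balls is in the spirit of Mettu and Plaxton [22].
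- Random halving and merge-and-reduce are classical [5, 14, 24].
- Summaries that are valid for all suffixes are the basis of [25].
- Terminal embeddings were used for dimension-free coresets by Huang and Vishnoi [17].

Huang and Vishnoi also proved that coresets for sums of $z$-th powers of distances need $k2^{\Omega(z)}$ points. Our lower bound makes such powers appear inside $\Phi$. It uses an indexing argument for enclosing balls, as in Agarwal and Sharathkumar [2].

## 3 Problem Definition and Known Results

### 3.1 Soft k-means

Put $s=2/m$ and $\alpha=s-2>0$. A *solution* $C$ is a nonempty multiset of at most $k$ points of $\mathbb R^d$. Allowing fewer than $k$ centers does not change the infimum of $\Phi$, since unwanted centers can be sent to infinity. The cost of a point is
$$\varphi(x,C)=\frac{\sum_{c\in C}\|x-c\|^{-\alpha}}{\sum_{c\in C}\|x-c\|^{-s}},$$
with $\varphi(x,C)=0$ if $x\in C$. Let $D(x,C)$ be the distance from $x$ to its nearest center. For a weighted list $Z$ we write $\varphi(Z,C)$ for the weighted sum of costs, and we do the same for other cost functions. A solution is *$R$-competitive* if its cost is at most $R$ times the optimum.

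The stream has at most $n\ge\max\{k,2\}$ points of $\mathbb Z^d$, each of norm at most $\Delta/2$, where $\Delta\ge1$. Repetitions are allowed. Distinct points are thus at a distance between $1$ and $\Delta$. A *suffix* of a list consists of its points that arrived after a given time. Every moving window is a suffix.

We write $\ell=\log(2n\Delta/\varepsilon)$, with logarithms to base two. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Balls $B(z,r)$ are closed.

### 3.2 Terminal embeddings

**Theorem 3.1** ([23]). *For every set $Y\subset\mathbb R^d$ of at most $n$ points and every $0<\delta<1$, there is a map $f:\mathbb R^d\to\mathbb R^{d'}$ with $d'=O(\delta^{-2}\log n)$ such that*
$$\|x-c\|\le\|f(x)-f(c)\|\le(1+\delta)\|x-c\|\qquad\text{for all }x\in Y,\ c\in\mathbb R^d.$$

We use this map only in the analysis.

### 3.3 Sums with random signs

The letter $\xi$ always denotes independent uniform signs. We use the inequalities of Hoeffding and McDiarmid [8], and three standard bounds for classes of functions on a finite set $Q$.

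- **Contraction** [19]. Composing a class with an $L$-Lipschitz function that vanishes at $0$ multiplies $\mathbb E\sup_f|\sum_x\xi_xf(x)|$ by at most $2L$.
- **Vector contraction** [21]. If $F:\mathbb R^4\to\mathbb R$ is $L$-Lipschitz, then
$$\mathbb E\sup_v\sum_x\xi_xF(v(x))\le\sqrt2\,L\sum_{i=1}^4\mathbb E\sup_v\sum_x\xi_xv_i(x).$$
- **Chaining** [8, 19]. If a class with values in $[0,9]$ has covering numbers $N(\theta)$ in the maximum norm, then for $0<\theta_0<1$,
$$\mathbb E\sup_f\sum_x\xi_xf(x)=O\Big(\theta_0|Q|+\sqrt{|Q|}\int_{\theta_0}^{9}\sqrt{\log 2N(\theta)}\,d\theta\Big).$$

## 4 Soft k-means compared with k-means

The first lemma sharpens the comparison in [1]. It concerns $\varphi$ as a function of at most $k$ positive numbers $d_i$, whether or not they are actual distances.

**Lemma 4.1.** *We have $D^2\le\varphi\le k^mD^2$. If every $d_i$ changes by a factor of at most $e^\delta$, then $\varphi$ changes by a factor of at most $e^{\Lambda\delta}$, where $\Lambda=2+4\ln k$.*

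*Proof.* Since $\varphi=\sum_iu_id_i^2$, the lower bound is clear. By Jensen's inequality,
$$\varphi^{s/2}\le\sum_iu_id_i^s\le\frac{k}{\sum_id_i^{-s}}\le kD^s.$$

For the second claim, put $\tau_i=\ln(d_i/D)\ge0$, and let $p^\theta$ be the distribution proportional to $e^{-\theta\tau_i}$. The gradient of $\ln\varphi$ in the variables $\ln d_i$ is
$$sp^s-\alpha p^\alpha=2p^s+\alpha(p^s-p^\alpha).$$
The entropy of $p^\theta$ equals $\theta\,\mathbb E\tau+\ln\sum_ie^{-\theta\tau_i}$, and the last term is nonnegative. Hence $\mathbb E\tau\le(\ln k)/\theta$, and
$$\|dp^\theta/d\theta\|_1=\mathbb E|\tau-\mathbb E\tau|\le2(\ln k)/\theta.$$
Integrating over $[\alpha,s]$ gives $\|p^s-p^\alpha\|_1\le4(\ln k)/\alpha$. So the gradient has $\ell_1$ norm at most $\Lambda$. □

To trade accuracy for memory, we will blend the soft and hard costs. For $\beta\ge0$ define
$$\psi_\beta=\frac{\varphi+\beta D^2}{1+\beta},\qquad \omega=\frac{k^m+\beta}{1+\beta}.$$
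Then $\psi_0=\varphi$, and
$$D^2\le\psi_\beta\le\omega D^2,\qquad \psi_\beta\le\varphi\le(1+\beta)\psi_\beta. \tag{4.1}$$
The second claim of Lemma 4.1 also holds for $\psi_\beta$.

The next lemma limits the number of essentially different centers. Given $\Gamma\ge\Delta$, the *clipped* value of a distance $r$ is $[r]=\min\{\Gamma,\max\{1/\Gamma,r\}\}$.

**Lemma 4.2.** *Let $Y$ be a set of stream points and $0<\delta<1$. Then $\mathbb R^d$ can be partitioned into $\exp(O(\delta^{-2}\log n\cdot\log(2\Gamma/\delta)))$ cells with the following property. If $c,c'$ lie in the same cell and $x\in Y$, then $[\|x-c\|]\le e^\delta[\|x-c'\|]$.*

*Proof.* The points at distance at least $\Gamma$ from all of $Y$ form one cell. Apply Theorem 3.1 with $\delta/4$. All other points are mapped into a ball of radius $4\Gamma$. Cut this ball into $O(\Gamma^2/\delta)^{d'}$ parts of diameter at most $\delta/(4\Gamma)$, and take their preimages as cells. Within such a cell,
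$$\|x-c\|\le(1+\delta/4)\|x-c'\|+\delta/(4\Gamma),$$
which implies the claim. □

## 5 Thinning a list of points

In this section we show that every long list has a large part that can be halved at random. Halving changes the cost of every suffix, for every solution, only slightly.

**Theorem 5.1.** *Let $0<\eta<1/10$ with $\log(1/\eta)=O(\ell)$. Suppose that either*

*(a) $\psi=\varphi$ and $N=2^{O(s)}k\eta^{-2}\ell^{O(1)}$, or*

*(b) $m\le2/3$, $\psi=\psi_\beta$ and $N=k\omega(\ell/\eta)^{O(1)}$,*

*with suitable constants. Given a list $X$ of stream points with $N\le|X|\le n$, we can find in polynomial time a sublist $H$ of size $\Omega(|X|/\ell^3)$ with the following property. With probability at least $1-n^{-3}$, for every suffix $X'$ of $X$ and every solution $C$,*
$$\Big|\sum_{x\in H\cap X'}\xi_x\psi(x,C)\Big|\le\eta\,\psi(X',C). \tag{5.1}$$

We prove (5.1) with $O(\eta)$ in place of $\eta$, which suffices. Below, "with high probability" means with probability at least $1-n^{-4}/4$.

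### 5.1 Groups

In both cases we find a sublist $Y$ of size $\Omega(|X|/\ell^3)$ that is partitioned into *groups*. Each group $g$ contains an *anchor* $z_g$ and lies in $B(z_g,\rho)$, for a common radius $\rho$. Its size is in $[t,2t)$, for a common $t\ge t_0$. The integer $t_0$ will be at least a large constant times $\ell/\eta^2$.

We obtain $H$ from $Y$ by leaving out the newest quarter of $Y$ and the newest quarter of each group, rounded up. Then $|H|\ge|Y|/4$.

Fix a suffix $X'$ that meets $H$, and put $Z=Y\cap X'$. Call a group *active* if it meets $H\cap X'$. By construction,
$$|Z|\ge|Y|/4,\qquad |Z\cap g|\ge t/4\ \text{ for every active }g. \tag{5.2}$$
By Hoeffding's inequality, with high probability all groups and suffixes satisfy
$$\Big|\sum_{x\in g\cap H\cap X'}\xi_x\Big|\le\eta t. \tag{5.3}$$

We first dispose of repetitions. Remove sets of $t_0$ identical points for as long as possible. If these sets cover half of $X$, take them as the groups, with $\rho=0$. The cost is then constant on each group, and (5.2) and (5.3) prove the theorem.

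Otherwise we work with the remaining points. There are at least $|X|/2$ of them, and each occurs fewer than $t_0$ times.

### 5.2 Proof of case (a)

In this subsection $K$ denotes a quantity of the form $2^{O(s)}\ell^{O(1)}$. It may change from line to line, but it does not depend on $\eta$ or $t_0$.

**Choosing the groups.** Consider the balls that are centered at a remaining point, have radius $r\in\{1,2,4,\dots\}$, and contain at least $t_0$ remaining points. Choose one that maximizes the number of remaining points in it divided by $r^s$. Remove those points as a group, anchored at the center. Repeat until fewer than $t_0$ points remain. All chosen radii are below $2\Delta$.

Classify the groups by radius, and by size into the ranges $[t,2t)$ with $t\in\{t_0,2t_0,\dots\}$. There are $O(\ell^2)$ classes. Keep the class with the most points, and let $\rho,t$ be its parameters. Put $\rho_0=\rho(t_0/t)^{1/s}$, so that $1/n\le\rho_0\le\rho$.

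Every ball satisfies
$$\#\{\text{kept points in }B(c,r)\}\le2\cdot4^s\,t\,\big(\max\{r,\rho_0\}/\rho\big)^s. \tag{5.4}$$
Indeed, if $r<1/2$, the ball contains only copies of one point, and hence fewer than $t_0=t(\rho_0/\rho)^s$ points. If $r\ge1/2$, its kept points lie in a ball centered at one of them whose radius is a power of two in $[2r,4r)$. All these points were present when the first kept group was chosen. By that choice, they number fewer than $t_0$ or at most $2t(4r/\rho)^s$.

**Choosing the bundles.** We now run a second greedy process on the anchors of the kept groups. A ball centered at a remaining anchor, of radius $r\in\{\rho,2\rho,\dots\}$ and containing $q$ remaining anchors, has *value* $q\rho^sr^{-\alpha}$. Repeatedly choose a ball of maximum value, and remove the groups of its remaining anchors as a *bundle*.

The chosen radii are below $2\Delta$, and the chosen values lie in $[\rho^2,n\rho^2]$. Classify the bundles by value into $O(\ell)$ ranges $[\lambda,2\lambda)$, and keep the class with the most points. These points form $Y$, and from now on we consider only the groups of $Y$. As before, the first choice in this class gives
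$$\#\{g:\|z_g-c\|\le r\}\le2\lambda(4r)^\alpha\rho^{-s}\qquad\text{for all }c\text{ and all }r\ge\rho. \tag{5.5}$$

**Few centers are close to expensive groups.** Fix a solution $C$ and define
$$A(z,r)=\sum_{c\in C}(r+\|z-c\|)^{-s},\qquad E(z,r)=\frac{\sum_{c\in C}(r+\|z-c\|)^{-\alpha}}{A(z,r)}\ge r^2.$$
Write $A_g=A(z_g,\rho)$ and $e_g=E(z_g,\rho)$. Call a center *near* $g$ if it is within $2\rho$ of $z_g$, and *far* otherwise. Let $j_g$ be the number of centers near $g$.

Each near center contributes at least $(3\rho)^{-s}$ to $A_g$. Hence
$$\sum_gj_ge_g\le(3\rho)^s\sum_gA_ge_g=(3\rho)^s\sum_{c\in C}\sum_g(\rho+\|z_g-c\|)^{-\alpha}\le Kk\lambda. \tag{5.6}$$
For the last step, note that for a fixed $c$ the numbers $\rho+\|z_g-c\|$ occupy $O(\ell)$ dyadic ranges. By (5.5), each range contributes at most $2^{O(s)}\lambda\rho^{-s}$.

For $0\le\tau\le\rho$, let $\varphi_\tau$ be the cost computed from the distances $\max\{\|x-c\|,\tau\}$. Then
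$$\varphi_\tau(x,C)\le(9+3^s)e_g\qquad\text{for }x\in g. \tag{5.7}$$
To see this, observe that the near centers contribute at most $9\rho^2\le9e_g$. The denominator of $\varphi_\tau$ is at least $A_g$, and each far center has $\|x-c\|\ge(\rho+\|z_g-c\|)/3$. So the far centers contribute at most $3^\alpha e_g$.

**Lemma 5.2.** *Suppose that $|Y|\ge Kt_0k$ for a sufficiently large $K$. Then, for every solution and every suffix that meets $H$,*
$$\lambda|Y|+\sum_{g\text{ active}}te_g\le K\varphi(Z,C).$$

*Proof.* Let $\rho\le r\le4\Delta$ and $Q\subseteq Y\cap B(z,r)$. We claim that every center $c$ satisfies
$$\sum_{x\in Q}\max\{\|x-c\|,\rho_0\}^{-s}\le Kt\,(r/\rho)^s(r+\|z-c\|)^{-s}. \tag{5.8}$$
If $\|z-c\|>2r$, each term is at most $3^s(r+\|z-c\|)^{-s}$, and (5.4) bounds the number of terms. Otherwise the numbers $\max\{\|x-c\|,\rho_0\}$ lie in $[\rho_0,3r]$, which consists of $O(\ell)$ dyadic ranges. By (5.4), each range contributes at most $2^{O(s)}t\rho^{-s}$. Since $r+\|z-c\|\le3r$ in this case, (5.8) follows.

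For $x\in Q$, the numerator of $\varphi_{\rho_0}(x,C)$ is at least $A(z,r)E(z,r)$. By (5.8), the denominators add up to at most $Kt(r/\rho)^sA(z,r)$. The Cauchy–Schwarz inequality therefore gives
$$\varphi_{\rho_0}(Q,C)\ge\frac{|Q|^2}{Kt}\Big(\frac\rho r\Big)^sE(z,r). \tag{5.9}$$

We apply (5.9) twice. First, for an active group take $Q=Z\cap g$ and $r=\rho$. By (5.2) we get $\varphi_{\rho_0}(Z\cap g,C)\ge te_g/K$.

Second, consider a bundle of $q$ groups that was chosen with radius $r$, and suppose that at least an eighth of its points lie in $Z$. Let $Q$ be these points. Then $|Q|\ge qt/8$, and $Q$ lies in a ball of radius $2r$. Since $E(z,2r)\ge4r^2$, inequality (5.9) gives
$$\varphi_{\rho_0}(Q,C)\ge|Q|\,q\rho^sr^{-\alpha}/K\ge|Q|\lambda/K.$$
By (5.2), such bundles contain at least $|Y|/8$ points of $Z$. This proves the lemma with $\varphi_{\rho_0}$ in place of $\varphi$.

Finally, $\varphi_{\rho_0}$ and $\varphi$ differ only at points within $\rho_0$ of a center. Such a center is near the group of the point. By (5.4), it is within $\rho_0$ of at most $2\cdot4^st_0$ points. So (5.7) and (5.6) give
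$$\varphi_{\rho_0}(Z,C)-\varphi(Z,C)\le Kt_0\sum_gj_ge_g\le Kt_0k\lambda.$$
We have shown that $\varphi_{\rho_0}(Z,C)\ge\lambda|Y|/K$. By the assumption on $|Y|$, the difference is therefore at most half of $\varphi_{\rho_0}(Z,C)$. □

The next lemma shows that only the near centers increase the sampling error of a group.

**Lemma 5.3.** *With high probability, for every group $g$, suffix $X'$ and solution $C$,*
$$\Big|\sum_{x\in g\cap H\cap X'}\xi_x\varphi(x,C)\Big|\le Ke_g\sqrt{t(1+j_g)}.$$

*Proof.* Fix $g$, the set $Q=g\cap H\cap X'$ and an integer $J$, and consider the solutions with $j_g=J$. Put $\Gamma=6n\Delta$ and $\tau=1/\Gamma$. The costs $\varphi$ and $\varphi_\tau$ differ only when $D<\tau$. In that case both are at most $k\tau^2\le e_g/n$, by Lemma 4.1. So we may work with $\varphi_\tau$.

For $x\in Q$, define the following quantities.

- $w(x)$ is the sum of $\max\{\|x-c\|,\tau\}^{-s}/A_g$ over the near centers, and $p(x)=1/(1+w(x))$.
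- $q(x)$ is $\varphi_\tau(x,\text{near centers})/e_g$, or $0$ if $J=0$.
- $a(x)$ is the sum of $\|x-c\|^{-s}/A_g$ over the far centers.
- $b(x)$ is the sum of $\|x-c\|^{-\alpha}/(A_ge_g)$ over the far centers.

Then $p\in[0,1]$, $q\in[0,9]$, $a,b\in[0,3^s]$, and $w+a\ge1$. Moreover,
$$\frac{\varphi_\tau(x,C)}{e_g}=\frac{wq+b}{w+a}=\frac{(1-p)q+pb}{1-p+pa}.$$
The last denominator is at least $\max\{p,1-p\}\ge1/2$. So this expression agrees with a $2^{O(s)}$-Lipschitz function of $(p,q,a,b)$. By vector contraction, it is enough to bound the expected suprema for the four coordinates separately.

*The coordinates $a$ and $b$.* For a far center put
$$y_c(x)=\frac{\|x-c\|^2}{\|z_g-c\|^2}=1+\frac{\|x-z_g\|^2-2\langle x-z_g,c-z_g\rangle}{\|c-z_g\|^2}\in\Big[\frac14,\frac94\Big].$$
Since $\|x-z_g\|\le\rho$ and $\|c-z_g\|>2\rho$,
$$\mathbb E\sup_c\Big|\sum_x\xi_x(y_c(x)-1)\Big|\le\frac{\mathbb E\big|\sum_x\xi_x\|x-z_g\|^2\big|}{4\rho^2}+\frac{\mathbb E\big\|\sum_x\xi_x(x-z_g)\big\|}{\rho}=O(\sqrt t).$$
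By contraction, the classes $\{y_c^{-s/2}\}$ and $\{y_c^{-\alpha/2}\}$ satisfy the same bound with $2^{O(s)}\sqrt t$. The functions $a$ and $b$ are nonnegative combinations of members of these classes, with coefficients that sum to at most $(3/2)^s$. So their expected suprema are at most $K\sqrt t$, however many far centers there are.

*The coordinates $p$ and $q$.* These are constant if $J=0$. Otherwise they are determined by the $J$ near centers and two numbers,
$$A_g\in[(3\rho)^{-s},k\rho^{-s}]\qquad\text{and}\qquad 1/e_g\in(0,\rho^{-2}].$$
Suppose that we know the cell of each near center in Lemma 4.2, the value $A_g$ within a factor $e^\delta$, and the value $1/e_g$ within $\delta\rho^{-2}$. Distances from $Q$ to near centers are at most $\Gamma$. So, by Lemma 4.1, we know $p$ and $q$ within $K\delta$ on all of $Q$.

It follows that both classes have $\log 2N(\theta)\le KJ/\theta^2$ for $1/n\le\theta\le9$. Chaining with $\theta_0=1/n$ bounds their expected suprema by $K\sqrt{tJ}$.

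Altogether, $\sup_C\sum_{x\in Q}\xi_x\varphi_\tau(x,C)/e_g$ has expectation at most $K\sqrt{t(1+J)}$. By (5.7), changing one sign changes it by at most $2(9+3^s)$. Apply McDiarmid's inequality to $\xi$ and to $-\xi$, and take a union bound over groups, suffixes and $J$. □

We can now finish case (a). Sum Lemma 5.3 over the active groups. By the Cauchy–Schwarz inequality, the left side of (5.1) is at most
$$\frac K{\sqrt{t_0}}\sum_{g\text{ active}}te_g+K\Big(\sum_{g\text{ active}}te_g\Big)^{1/2}\Big(\sum_gj_ge_g\Big)^{1/2}.$$
By Lemma 5.2 and (5.6), this is at most
$$K\Big(\frac1{\sqrt{t_0}}+\sqrt{\frac k{|Y|}}\Big)\varphi(Z,C).$$
Choose $t_0=\lceil K/\eta^2\rceil$, and then choose $N$ so large that $|Y|\ge Kt_0k$. This proves (5.1) with $N=Kk/\eta^2$.

### 5.3 Proof of case (b)

Here we must avoid factors exponential in $s$. Let $t=t_0$ be a large constant times $\ell/\eta^2$.

Repeatedly find the least $\rho\in\{1,2,4,\dots\}$ for which a ball of radius $\rho$ around a remaining point contains $t$ remaining points. Remove $t$ of them, including the center, as a group. Let $Y$ consist of the groups with the most frequent radius $\rho$.

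Every ball of radius $\rho/4$ contains fewer than $t$ points of $Y$. This follows from the minimality of $\rho$ if $\rho\ge2$, and from the bound on repetitions if $\rho=1$. We choose $N$ so that $|Y|\ge8kt$. By (5.2), at least $|Y|/8$ points of $Z$ are then farther than $\rho/4$ from all centers. Hence
$$\psi(Z,C)\ge|Y|\rho^2/128. \tag{5.10}$$

Put $T=\Lambda/\eta$. Apply Lemma 4.2 with $\delta=\eta/\Lambda$ and with $\Gamma$ a sufficiently large constant power of $n\Delta/\eta$. Fix a representative of each cell, and let $C'$ be obtained from $C$ by replacing each center by its representative. There are at most $e^M$ possible solutions $C'$, where $M=k(\ell/\eta)^{O(1)}$. We take $M$ to be at least a large constant times $\ell$.

Call a group *covered* if $D(z_g,C')\le T\rho$. This notion depends only on $C'$.

**Uncovered groups.** Here $D(z_g,C)\ge T\rho/2$. By Lemma 4.1, $\psi(x,C)=(1\pm O(\eta))\psi(z_g,C)$ for all $x\in g$. By (5.3) and (5.2), an active uncovered group contributes $O(\eta)\psi(Z\cap g,C)$ to the left side of (5.1).

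**Covered groups.** Let $Q$ be the set of points of $H\cap X'$ in covered groups. Every $x\in Q$ is within $3T\rho$ of both $C$ and $C'$. We claim that
$$|\psi(x,C)-\psi(x,C')|=O(\eta)\,(\psi(x,C)+1). \tag{5.11}$$
The costs computed from clipped distances agree within a factor $e^\eta$, by Lemmas 4.2 and 4.1. It remains to bound the effect of clipping on either solution.

- If $D<1/\Gamma$, the true and the clipped cost are both at most $k/\Gamma^2$.
- Otherwise only distances above $\Gamma$ change. Before and after clipping, they account for at most a fraction $k(D/\Gamma)^\alpha\le kD/\Gamma$ of the numerator and of the denominator of $\varphi$. Here we use $\alpha\ge1$.

By the choice of $\Gamma$, this proves (5.11).

Since $\rho\ge1$, (5.10) and (5.11) show that replacing $C$ by $C'$ changes the signed sum over $Q$ by $O(\eta)\psi(Z,C)$. They also show that $\psi(Q,C')=O(\psi(Z,C))$.

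Each term $\psi(x,C')$ is at most $9\omega T^2\rho^2$, by (4.1). Apply Hoeffding's inequality with a union bound over all $C'$ and all suffixes. With high probability,
$$\Big|\sum_{x\in Q}\xi_x\psi(x,C')\Big|=O\Big(\sqrt{M\omega T^2\rho^2\,\psi(Q,C')}\Big)=O\Big(T\sqrt{\frac{M\omega}{|Y|}}\Big)\psi(Z,C),$$
where the last step uses (5.10). This is $O(\eta)\psi(Z,C)$ once $|Y|\ge M\omega T^2/\eta^2$. So $N=k\omega(\ell/\eta)^{O(1)}$ suffices, and the proof of Theorem 5.1 is complete.

## 6 Streaming Soft k-means

The algorithm divides the stream into consecutive blocks whose lengths are distinct powers of two. For each block it keeps a weighted sublist, with arrival times, called its *summary*. All weights are powers of two.

Let $\eta$ be a small constant times $\varepsilon/\ell^5$, and let $N$ be as in Theorem 5.1. When a point arrives, the algorithm does the following.

1. Make the point a new block, with weight one.
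2. While two blocks have the same length, merge them and concatenate their summaries. After each merge, perform Step 3.
3. While at least $N$ points of the merged summary have the same weight, apply Theorem 5.1 to the list of these points. Delete each point of $H$ whose sign is $-1$, and double the weight of each point of $H$ whose sign is $+1$.

To answer a query for a window, return the stored points that arrived in that window.

**Theorem 6.1.** *Let $0<m<1$ and $0<\varepsilon<1/2$. With probability at least $1-1/n$, the following holds at all times. For every suffix $X'$ of the stream, the returned weighted list $S$ satisfies*
$$(1-\varepsilon)\varphi(X',C)\le\varphi(S,C)\le(1+\varepsilon)\varphi(X',C)\qquad\text{for every solution }C.$$
*With the better of cases (a) and (b), the number of stored points is at most*
$$k\cdot\min\{2^{O(1/m)}\varepsilon^{-2},\ k^m\varepsilon^{-O(1)}\}\cdot\ell^{O(1)}.$$
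*The number of arithmetic operations per update is polynomial in this bound and in $d$. For $m\le2/3$, the same guarantee holds for $\psi_\beta$ with $k\omega(\ell/\varepsilon)^{O(1)}$ stored points.*

*Proof.* Call an iteration of Step 3 *successful* if (5.1) holds and at least a third of $H$ is deleted. Given the past, an iteration fails with probability at most $2n^{-3}$. Each successful iteration deletes a point, so there are fewer than $n$ of them. Thus all iterations succeed with probability at least $1-1/n$. Assume that they do.

Each iteration changes the cost of every suffix of the merged summary by a factor $1\pm\eta$, for every solution. We show by induction that the summary of a block of length $2^j$ represents all suffixes of the block within a factor $(1\pm\eta)^{O(j\ell^4)}$. By the choice of $\eta$, this factor is always within $1\pm\varepsilon$.

Suppose that the claim holds for two blocks that are about to be merged. Letting a single center tend to infinity shows that each summary has total weight at most $2n$. So each has $O(\ell)$ different weights, and hence $O(\ell N)$ points. Every iteration deletes $\Omega(N/\ell^3)$ points. The merge therefore ends after $O(\ell^4)$ iterations, which proves the claim.

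A suffix of the stream is a disjoint union of suffixes of blocks, so it is represented within $1\pm\varepsilon$. There are $O(\ell)$ blocks, and so $O(\ell^2N)$ stored points. Case (a) gives the first term of the minimum. Case (b) gives the second term when $m\le2/3$, and the last assertion. When $m>2/3$, the first term already implies the second. □

Taking the whole stream as the suffix gives the cash register model. In the moving window model, the window length may be chosen at query time.

**Corollary 1.** *In both models, with probability at least $1-1/n$, a one-pass algorithm can output:*

*(i) $(1+\varepsilon)$-competitive centers, while storing the number of points given in Theorem 6.1;*

*(ii) $R$-competitive centers, for $R\ge2$ and $m\le2/3$, while storing $(k+k^{1+m}/R)\log^{O(1)}(n\Delta)$ points.*

*The output step may take time exponential in $kd$.*

*Proof.* Output a solution that minimizes $\psi_\beta(S,\cdot)$ within a factor $1+\varepsilon$. By Theorem 6.1 and (4.1), it is $(1+\beta)(1+O(\varepsilon))$-competitive. For (i), take $\beta=0$ and rescale $\varepsilon$. For (ii), take $1+\beta=\min\{R/2,k^m\}$ and a small constant $\varepsilon$.

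It remains to see that the minimization needs little memory. If $S$ has at most $k$ distinct points, output them. Otherwise the optimum on $S$ lies between $1/4$ and $2n\Delta^2$. Deleting a center whose squared distance to each $x\in S$ exceeds $\varphi(x,C)$ does not increase the cost. So we may confine the centers to a ball of radius $(n\Delta)^{O(1)}$.

By Lemma 4.1, moving each center by at most $\mu$ changes the cost of a point by a factor $1\pm O(\Lambda\sqrt\mu)$ if $D\ge\sqrt\mu$, and by an additive $O(k\mu)$ otherwise. Hence it suffices to search exhaustively over centers with $O(\ell+\log d)$ bits per coordinate. □

For a polynomial-time output step, one can instead run weighted k-means++ [4] on $S$. By Lemma 4.1, this is $O(k^m\log k)$-competitive in expectation at every position of the window.

## 7 A Lower Bound

We now show that the dependence on $m$ in Theorem 6.1 cannot be avoided. The bound holds for algorithms that only output centers, with no limit on their running time.

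**Theorem 7.1.** *Let $k\ge2$, $0<m<1$ and $R\ge1$, and put $W=\min\{k^m,2^{1/(40m)}\}$. Consider a one-pass algorithm that outputs an $R$-competitive solution at the end of the stream with probability at least $2/3$. It uses $\Omega(k+kW/R)$ bits of memory, even when $d=O(\log k)$, $n\le2k^2$ and $\Delta=k^{O(1)}$.*

*Proof.* If the stream is a $k$-element subset of $2k$ fixed points, the optimum is zero and the output must be that subset. This gives the bound $\Omega(k)$. Put $t=\lfloor10^{-9}W/R\rfloor$. We may assume that $t\ge1$, so that $k^m\ge10^9$. We prove the bound $\Omega(kt)$.

**The points.** Let $v_1,v'_1,\dots,v_t,v'_t$ be orthonormal, and define
$$x_i^\pm=v_i\pm v'_i,\qquad b_i=-3v_i,\qquad c_i^\pm=-v_i\pm v'_i/2.$$
These points have two properties.

First, $c_i^\pm$ is at distance $\sqrt{17}/2$ from $x_i^\pm$ and from $b_i$. It is at distance $\sqrt{13}/2$ from both $x_j^+$ and $x_j^-$ when $j\ne i$.

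Second, the weighted variance identity gives, for every point $c$,
$$\tfrac12\|c-b_i\|^2+\tfrac14\|c-x_i^+\|^2+\tfrac14\|c-x_i^-\|^2\ \ge\ \tfrac18\|b_i-x_i^+\|^2+\tfrac18\|b_i-x_i^-\|^2+\tfrac1{16}\|x_i^+-x_i^-\|^2=\tfrac92.$$

Put $P=2.1\,(k/2)^{1/s}$, so that $P^2\ge2k^m$. Make $k$ translated copies of the configuration. Place their origins $z_1,\dots,z_k$ at mutual distance $P$ in an orthogonal subspace.

All $O(kt)$ points and origins are at mutual distance at least one. By the Johnson–Lindenstrauss lemma [18] and rounding to a grid of mesh $\Theta(1/\sqrt{\log k})$, we can map them into dimension $O(\log k)$ while preserving all distances within $1\pm10^{-3}$. Rescaling makes the coordinates integers and does not affect competitive ratios. In the units before rescaling, the images satisfy the following.

1. In each copy, $c_i^\pm$ is within $2.07$ of $x_i^\pm$, of $b_i$, and of both $x_j^+$ and $x_j^-$ for all $j\ne i$.
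2. In each copy, no point of space is within $2.11$ of all three of $b_i,x_i^+,x_i^-$. This holds because the variance inequality uses only their mutual distances.
3. Points and origins of different copies are at distance between $0.998P$ and $1.002P$. Each point is within $4$ of its own origin.

**The stream.** Alice has uniformly random signs $\sigma_{g,i}$ for $g\le k$ and $i\le t$. For all $g$ and $i$, she inserts the point $x_i^{\sigma_{g,i}}$ of copy $g$. She then sends the memory state to Bob. For each copy $g$, Bob picks an independent uniform index $i_g$ and inserts $b_{i_g}$. He then reads the output $C$.

**The optimum is small.** In copy $g$, place one center at $c_{i_g}^{\sigma_{g,i_g}}$. By properties 1 and 3, every stream point costs at most
$$2.07^2+2.07^s\cdot k\,(0.998P)^{2-s}\le5+2P^2(0.99)^s\le5P^2/W.$$
The optimum is therefore at most $10ktP^2/W$. An $R$-competitive solution $C$ costs at most $10^{-8}kP^2$.

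**A competitive solution reveals the signs.** Call a copy *good* if its stream points have total cost at most $10^{-6}P^2$. At least $0.99k$ copies are good. Since $\varphi\ge D^2$, every stream point of a good copy has a center within $0.001P$.

The balls $B(z_g,P/3)$ are disjoint, and the ball of every good copy contains a center. As there are at most $k$ centers, at least $0.98k$ good copies have exactly one center in their ball.

Consider such a copy, with center $c$, and let $x$ be one of its stream points. All other centers are at distance at least $P/4$ from $x$. At least $k/2$ of them, coming from the other good copies, are within $1.003P$ of $x$. Hence
$$\sum_{c'\ne c}\|x-c'\|^{-s}\ge\frac k2(1.003P)^{-s}\ge2.11^{-s}.$$
If $\|x-c\|>2.11$, then at least half of the membership of $x$ goes to the other centers. This gives $\varphi(x,C)\ge P^2/32$, which is impossible in a good copy.

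So $c$ is within $2.11$ of both $b_{i_g}$ and $x_{i_g}^{\sigma_{g,i_g}}$. By property 2, it is not within $2.11$ of the point with the opposite sign. Thus Bob can read $\sigma_{g,i_g}$ from $c$.

**Counting information.** Let $p_{g,i}$ be the probability that Bob recovers $\sigma_{g,i}$, given that $i_g=i$. The average of these probabilities is at least $\frac23\cdot0.98>0.65$. Let $h$ be the binary entropy function. The signs are independent, so by Fano's inequality and the concavity of $h$, the memory state carries at least
$$\sum_{g,i}(1-h(p_{g,i}))\ge kt\,(1-h(0.65))=\Omega(kt)$$
bits of information about them. □

The same bound holds for moving windows of length at least $2k^2$, since such a window contains the whole stream.

**Corollary 2.** *Consider streams with $d=O(\log k)$ and with $n$ and $\Delta$ polynomial in $k$, large enough for Theorem 7.1. In the cash register model, and for moving windows of length at least $2k^2$, the following are the numbers of bits that are necessary and sufficient, up to factors polylogarithmic in $k$.*

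*(i) For $m\le(40\log k)^{-1/2}$ and any ratio $R\ge2$, the memory is $k+k^{1+m}/R$.*

*(ii) For any constant ratio $R>1$, the memory is $k\min\{k^m,2^{\Theta(1/m)}\}$. Its maximum over $0<m<1$ is $k\,2^{\Theta(\sqrt{\log k})}$.*

*Proof.* A stored point, with its weight and arrival time, takes $\log^{O(1)}k$ bits. Combine Corollary 1 with Theorem 7.1, and note that $W=k^m$ in the range of (i). For the maximum in (ii), the product of the exponents $m\log k$ and $O(1/m)$ is $O(\log k)$, so the smaller one is $O(\sqrt{\log k})$. The lower bound is attained at $m=(40\log k)^{-1/2}$. □

## References

[1] V. Aggarwal and S. Krishnan. Achieving approximate soft clustering in data streams. arXiv:1207.6199, 2012.

[2] P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *SODA*, 2010.

[3] N. Ailon, R. Jaiswal and C. Monteleoni. Streaming k-means approximation. *NIPS*, 2009.

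[4] D. Arthur and S. Vassilvitskii. k-means++: the advantages of careful seeding. *SODA*, 2007.

[5] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. *J. Algorithms*, 1980.

[6] J. C. Bezdek. *Pattern Recognition with Fuzzy Objective Function Algorithms*. Plenum, 1981.

[7] J. Blömer, S. Brauer and K. Bujna. Coresets for fuzzy K-means with applications. *ISAAC*, 2018.

[8] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[9] K. Chen. On coresets for k-median and k-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.*, 2009.

[10] V. Cohen-Addad, D. Saulpic and C. Schwiegelshohn. A new coreset framework for clustering. *STOC*, 2021.

[11] V. Cohen-Addad, L. Wang, D. P. Woodruff and S. Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.

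[12] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.

[13] S. Guha, A. Meyerson, N. Mishra, R. Motwani and L. O'Callaghan. Clustering data streams: theory and practice. *IEEE TKDE*, 2003.

[14] S. Har-Peled and S. Mazumdar. On coresets for k-means and k-median clustering. *STOC*, 2004.

[15] J. Hu, L. Huang, J. Li and B. Xu. Tight coreset bounds for (k,z)-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

[16] L. Huang, J. Li and X. Wu. On optimal coreset construction for Euclidean (k,z)-clustering. *STOC*, 2024.

[17] L. Huang and N. K. Vishnoi. Coresets for clustering in Euclidean spaces: importance sampling is nearly optimal. *STOC*, 2020.

[18] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26, 1984.

[19] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

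[20] M. Lucic, O. Bachem and A. Krause. Strong coresets for hard and soft Bregman clustering with applications to exponential family mixtures. *AISTATS*, 2016.

[21] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[22] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.

[23] S. Narayanan and J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. *STOC*, 2019.

[24] J. M. Phillips. Coresets and sketches. arXiv:1601.00617, 2016.

[25] D. P. Woodruff, P. Zhong and S. Zhou. Near-optimal k-clustering in the sliding window model. *NeurIPS*, 2023.
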